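\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\toP}{\xrightarrow[n\to\infty]{\Prob}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An exact law of the logarithm for the conditional distribution function]{An exact law of the logarithm for the conditional cumulative distribution function, including the tails and bandwidths of order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact first-order envelope of the random error of the local linear and Nadaraya--Watson estimators of a conditional distribution function $F(t|x)$, simultaneously in $x$, $t$ and the bandwidth $h$. The known laws of the logarithm are sharp where $F(t|x)$ stays away from $0$ and $1$, and they require $nh/\log n\to\infty$. Our law covers arbitrarily extreme levels and, for piecewise polynomial kernels, all vanishing bandwidths down to order $1/n$. It yields necessary and sufficient conditions for the standardized and weighted laws of the logarithm. It also yields computable certainty bands for the distribution function and its quantiles.
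\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Conditional cumulative distribution function, local linear estimator, law of the logarithm, uniformity in bandwidth, certainty bands, tail quantiles.

\section{\bf Introduction}

\subsection{Motivations}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ of real random variables, and let $f_X$ be the density of $X$. We want to estimate the conditional cumulative distribution function ({\it cond-cdf})
\[
F(t|x)=\Prob(Y\le t\mid X=x)
\]
for $x$ in a compact interval $I$. We call $p=F(t|x)$ the \emph{level} of $(x,t)$ and put $v(p)=p(1-p)$.

Einmahl and Mason \cite{EM00} found the exact almost sure rate of uniform consistency of the Nadaraya--Watson estimator of $F$. Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin \cite{FFMM} obtained the following counterpart for the local linear estimator $\widehat F_n$. The notation is explained in Section~\ref{S:notation}.

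\begin{theorem}[{\cite[Theorem 2.1]{FFMM}}]\label{T:old}
Suppose that, for $x$ in a neighbourhood of $I$, the joint density of $(X,Y)$ is continuous, $f_X$ is continuous and positive, and $Y$ is bounded. If $K$ satisfies {\rm(K.1)}, $h_n\to0$ and $nh_n/\log n\to\infty$, then, both for $\mathcal T=\R$ and for $\mathcal T$ a single point,
\[
\sqrt{\frac{nh_n}{\log(1/h_n)}}\ \sup_{x\in I,\,t\in\mathcal T}\bigl|\widehat F_n(t,h_n|x)-\widehat\E\widehat F_n(t,h_n|x)\bigr|\toP\sigma_{\mathcal T},
\]
where $\sigma_{\mathcal T}^2=2\|K\|_2^2\sup_{x\in I,t\in\mathcal T}v(F(t|x))/f_X(x)$.
\end{theorem}

The bands derived from this theorem in \cite{FFMM} have the same width for all $t$. They are uninformative at levels smaller than that width, although reference curves and risk measures are read in the tails.

Several related results are known. Einmahl and Mason \cite{EM05} gave the order of the error uniformly in $h\ge c\log n/n$, without the constant. Xie \cite{Xie} gave rates for the multivariate local linear estimator. The work closest to ours is by Varron and Van Keilegom \cite{VVK}, who made the exact law of \cite{EM00} uniform in the bandwidth. They also proved an empirical likelihood version that adapts to the level \cite[Theorem 3]{VVK}. It assumes that the levels are bounded away from $0$ and $1$, that $nh/\log(1/h)\to\infty$, and that $\log(1/h)/\log\log n\to\infty$. The recent studentized bootstrap bands of Cattaneo, Masini and Underwood \cite[Theorem 6.3]{CMU} also keep the levels away from $0$ and $1$. Tail levels at a fixed $x$ are studied in \cite{DGG}. When $nh$ is of order $\log n$, the Gaussian constant is no longer the right one \cite{DM92,MV}. For density estimation, Portier \cite{Portier} gives locally adaptive upper bounds for all $h>0$, with explicit but not asymptotically exact constants.

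We prove an exact law that is free of the three restrictions just listed for \cite[Theorem 3]{VVK}. The constant of Theorem~\ref{T:old} is replaced by two envelopes, one for each sign of the error. They depend on the level and are computed from the design. They are Gaussian in the centre of the distribution, and Poissonian and asymmetric in its tails. Theorem~\ref{T:old} is recovered by maximizing over the level. Like that theorem, ours is a first-order statement in probability for a real covariate.

The idea of measuring the error of an empirical distribution function by the Bernoulli divergence is due to Berk and Jones \cite{BJ}. See \cite{Owen,DW} for the resulting bands without covariates, and \cite{CCHM,Alexander,GK} for weighted empirical processes. Our proof keeps the scheme of \cite{DM92,EM00}: discretization, oscillations, and a lower bound from disjoint windows. The additional work is to retain the constant $1$ when a window holds few observations below $t$, or so few observations altogether that the local linear weights are erratic and of both signs.

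Section~\ref{S:main} states the law and its consequences, and Section~\ref{S:bands} derives certainty bands. Section~\ref{S:examples} checks the assumptions on examples. All proofs are in Section~\ref{S:proofs}.

\subsection{Notations and assumptions}\label{S:notation}

The interval $I$ has positive length and lies in the interior of a compact interval $J$. On the distribution we assume:
\begin{enumerate}
\item[(F)] $f_X$ is continuous and positive on $J$, and $(x,t)\mapsto F(t|x)$ is continuous on $J\times\R$.
\end{enumerate}
By Scheff\'e's lemma, the assumptions of Theorem~\ref{T:old} imply (F). By P\'olya's theorem, (F) implies
\begin{equation}\label{E:polya}
\sup\{|F(t|z)-F(t|x)|:\ t\in\R,\ x,z\in J,\ |x-z|\le\delta\}\to0\quad\text{as }\delta\to0.
\end{equation}

The bandwidth $h$ ranges over a non-random interval $[a_n,b_n]\subset(0,1)$. We shall refer to the following conditions on the kernel and on this interval:
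\begin{enumerate}
\item[(K.1)] $K\ge0$ is right-continuous, compactly supported and of bounded variation, with $\int K=1$ and $\int uK(u)\,du=0$;
\item[(K.2)] $K$ is piecewise polynomial, with finitely many pieces;
\item[(H.1)] $b_n\to0$ and $\liminf na_n>0$;
\item[(H.2)] $na_n/\log n\to\infty$;
\item[(H.3)] $\log(1/b_n)/\log\log n\to\infty$.
\end{enumerate}

The level ranges over a non-random, nonempty interval $\Pi_n\subset(0,1)$. Put
\[
\mathcal A_n=\{(x,t)\in I\times\R:\ F(t|x)\in\Pi_n\},\qquad \theta(p)=\log\frac p{1-p}.
\]
We ask that nearby covariates have equivalent tails at these levels:
\begin{enumerate}
\item[(T)] for every $C>0$, $\ \sup\{|\theta(F(t|z))-\theta(F(t|x))|:(x,t)\in\mathcal A_n,\ z\in J,\ |z-x|\le Cb_n\}\to0$.
\end{enumerate}

\begin{remark}\leavevmode
\begin{enumerate}
\item By \eqref{E:polya}, (T) is automatic for $\Pi_n=[\alpha_n,1-\alpha_n]$ when $\alpha_n>0$ is constant or tends to $0$ slowly enough. Section~\ref{S:examples} treats $\alpha_n=n^{-2}$ and $\Pi_n=(0,1)$.
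\item The uniform, triangular, Epanechnikov and biweight kernels satisfy (K.2).
\end{enumerate}
\end{remark}

Let $u_i=(x-X_i)/h$, $K_j(u)=u^jK(u)$ and $S_j=\sum_iK_j(u_i)$. The local linear and the Nadaraya--Watson weights $w=w(x,h)$ are, respectively,
\[
w_i=\frac{K(u_i)(S_2-S_1u_i)}{S_0S_2-S_1^2}\qquad\text{and}\qquad w_i=\frac{K(u_i)}{S_0}.
\]
We set $w=0$ when the denominator vanishes, and $0/0=0$. Unless stated otherwise, the results hold for both choices. The estimator, its mean given the design, and its random error are
\[
\widehat F_n(t,h|x)=\sum_iw_i\1_{\{Y_i\le t\}},\qquad \overline F_n(t,h|x)=\sum_iw_iF(t|X_i),\qquad D_n(x,t,h)=(\widehat F_n-\overline F_n)(t,h|x).
\]
The centering $\widehat\E\widehat F_n$ of \cite{FFMM} is obtained by replacing, in $\widehat F_n$, the sums $S_j$ and $\sum_iK_j(u_i)\1_{\{Y_i\le t\}}$ by their expectations.

We now define the envelopes. Put
\[
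\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad \varphi_p(z)=\log(1-p+pe^z)-pz.
\]
For $w\in\R^n$, $\mathbf p\in(0,1)^n$ and $\ell>0$, let
\begin{equation}\label{E:B}
\begin{split}
B(w;\mathbf p,\ell)&=\inf_{\lambda>0}\frac1\lambda\Bigl(\ell+\sum_i\varphi_{p_i}(\lambda w_i)\Bigr)\\
&=\max\Bigl\{\sum_iw_i(q_i-p_i):\ q\in[0,1]^n,\ \sum_i\kl(q_i,p_i)\le\ell\Bigr\}.
\end{split}
\end{equation}
The two expressions agree by Lagrange duality, because $\varphi_p(z)=\max_q\{z(q-p)-\kl(q,p)\}$ and $q=\mathbf p$ is strictly feasible. Indices with $w_i=0$ play no role and are ignored. We write $B(w;p,\ell)$ when all $p_i$ equal $p$. Finally, with $|\theta(\Pi_n)|$ the length of the interval $\theta(\Pi_n)$, let
\[
\Lambda_n=1+\min(|\theta(\Pi_n)|,\log n),\qquad \ell_n(h)=\log\frac{\Lambda_n}h,\qquad B_n^\pm(x,p,h)=B\bigl(\pm w(x,h);p,\ell_n(h)\bigr).
\]
For a given $p$, the envelopes $B_n^\pm$ involve no unknown quantity.

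\section{\bf Uniform law of the logarithm for the local linear estimator}\label{S:main}

Here is our main result.

\begin{theorem}\label{T:main}
Assume {\rm(F)}, {\rm(T)}, {\rm(K.1)}, {\rm(H.1)}, and at least one of {\rm(K.2)} and {\rm(H.2)}.

{\rm(i)} Let $\Pi_n=[\alpha_n,1-\alpha_n]\cap(0,1)$, where $0\le\alpha_n\le1/2$. For each of the two signs,
\begin{equation}\label{E:main}
\sup_{a_n\le h\le b_n}\left|\ \sup_{(x,t)\in\mathcal A_n}\frac{\pm D_n(x,t,h)}{B_n^\pm(x,F(t|x),h)}-1\right|\toP0.
\end{equation}

{\rm(ii)} Moreover, \eqref{E:main} holds for a single level $\Pi_n=\{p_n\}$ and a single bandwidth $a_n=b_n=h_n$, provided that $nh_n^{1-\eps}v(p_n)\to\infty$ for every $\eps>0$.
\end{theorem}

\begin{remark}\label{R:main}\leavevmode
\begin{enumerate}
\item Under (H.3), $\ell_n(h)\sim\log(1/h)$ for every choice of $\Pi_n$. Since (ii) applies to any subinterval of $I$, the envelopes are then attained near every $x$ and at every level allowed in (ii). This includes levels for which the expected number of observations below $t$ in a window is bounded.
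\item For $\Pi_n=(0,1)$ we have $\ell_n(h)=\log(1/h)+\log\log n+o(1)$. The second term is the exact price of uniformity in the level when (H.3) fails.
\item When $nh=O(\log n)$, the envelopes at central levels do not tend to $0$. The theorem then gives the exact size of an error that does not vanish uniformly.
\end{enumerate}
\end{remark}

Under (H.2) the envelopes have a deterministic equivalent. For $s,y>0$ put
\[
\beta_\pm(p,s)=\inf_{\lambda>0}\frac{s+\int\varphi_p(\pm\lambda K)}\lambda,\qquad
\psi_\pm(y)=\inf_{\lambda>0}\frac{y+\int(e^{\pm\lambda K}-1\mp\lambda K)}\lambda .
\]

\begin{proposition}\label{P:det}
Under {\rm(F)}, {\rm(K.1)} and {\rm(H.1-2)}, uniformly in $x\in I$, $p\in(0,1)$ and $h\in[a_n,b_n]$,
\[
B_n^\pm(x,p,h)=(1+o_{\Prob}(1))\,\beta_\pm\Bigl(p,\frac{\ell_n(h)}{nhf_X(x)}\Bigr).
\]
If $s/v(p)\to0$, then $\beta_\pm(p,s)\sim\|K\|_2\sqrt{2v(p)s}$. If $p\to0$ and $s/p\to y\in(0,\infty)$, then $\beta_\pm(p,s)\sim p\,\psi_\pm(y)$.
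\end{proposition}

The first corollary shows that Theorem~\ref{T:main} contains Theorem~\ref{T:old}. It needs neither (T) nor a bounded response. For the Nadaraya--Watson estimator, compare \cite{VVK}.

\begin{corollary}\label{C:old}
Under {\rm(F)}, {\rm(K.1)} and {\rm(H.1-2)}, with $\mathcal T$ and $\sigma_{\mathcal T}$ as in Theorem~\ref{T:old},
\[
\sup_{a_n\le h\le b_n}\left|\sqrt{\frac{nh}{\log(1/h)}}\sup_{x\in I,\,t\in\mathcal T}\bigl|\widehat F_n(t,h|x)-\widehat\E\widehat F_n(t,h|x)\bigr|-\sigma_{\mathcal T}\right|\toP0.
\]
\end{corollary}

The next two corollaries say exactly how far into the tails the Gaussian constant remains correct. In both we assume (F), (T), (K.1) and (H.1-3), with $a_n=b_n=h_n$ and $\Pi_n$ as in Theorem~\ref{T:main}(i).

\begin{corollary}\label{C:stud}
If $nh_n\alpha_n\inf_If_X/\log(1/h_n)\to c\in[0,\infty]$, then
\[
\sup_{(x,t)\in\mathcal A_n}\sqrt{\frac{nh_nf_X(x)}{2v(F(t|x))\log(1/h_n)}}\ |D_n(x,t,h_n)|\toP
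\begin{cases}\|K\|_2,&c=\infty,\\ \sqrt{c/2}\,\psi_+(1/c),&0<c<\infty,\\ \infty,&c=0.\end{cases}
\]
The limit equals $\|K\|_2$ only when $c=\infty$.
\end{corollary}

\begin{corollary}\label{C:weight}
Let $n\alpha_n\to0$ and $0<\gamma<1/2$. Then
\[
\sqrt{\frac{nh_n}{\log(1/h_n)}}\ \sup_{(x,t)\in\mathcal A_n}\frac{|D_n(x,t,h_n)|}{v(F(t|x))^\gamma}\toP4^\gamma\sigma_\R
\]
if and only if $n^{1-2\gamma}h_n\log(1/h_n)\to\infty$.
\end{corollary}

\section{\bf Uniform asymptotic certainty bands}\label{S:bands}

\subsection{Application to the {\it cond-cdf}}

To pass from $\overline F_n$ to $F$, we need a negligible bias:
\begin{enumerate}
\item[(B)] $|\overline F_n(t,h|x)-F(t|x)|/\min_\pm B_n^\pm(x,F(t|x),h)\to0$ in probability, uniformly over $(x,t)\in\mathcal A_n$ and $h\in[a_n,b_n]$ such that $w(x,h)\ne0$.
\end{enumerate}
For $|\eps|<1$, define
\[
\mathcal C_n^\eps(x,t,h)=\bigl\{p\in(0,1):\ -(1+\eps)B_n^-(x,p,h)\le\widehat F_n(t,h|x)-p\le(1+\eps)B_n^+(x,p,h)\bigr\},
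\]
with $\mathcal C_n^\eps=(0,1)$ where $w=0$.

\begin{corollary}\label{C:bands}
Under the assumptions of Theorem~\ref{T:main}{\rm(i)} and {\rm(B)}, for $0<\eps<1$,
\begin{align*}
&\Prob\bigl\{\forall h\in[a_n,b_n],\ \forall(x,t)\in\mathcal A_n:\ F(t|x)\in\mathcal C_n^{\eps}(x,t,h)\bigr\}\to1,\\
&\Prob\bigl\{\exists h\in[a_n,b_n],\ \forall(x,t)\in\mathcal A_n:\ F(t|x)\in\mathcal C_n^{-\eps}(x,t,h)\bigr\}\to0.
\end{align*}
\end{corollary}

\begin{remark}
The first limit allows any data-driven bandwidth in $[a_n,b_n]$, even one that depends on $x$ and $t$. Under (H.2-3), at levels with $nhv(p)/\log(1/h)\to\infty$, the envelopes are equivalent to $2\sqrt{v(p)}$ times the half-width used in \cite{FFMM}.
\end{remark}

\subsection{Application to the conditional quantiles}

Let $q_p(x)=\inf\{t:F(t|x)\ge p\}$ and $\mathcal Q_n^\eps(x,p,h)=\{t:\ p\in\mathcal C_n^\eps(x,t,h)\}$.

\begin{corollary}\label{C:quant}
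Under the assumptions of Corollary~\ref{C:bands},
\[
\Prob\bigl\{\forall h\in[a_n,b_n],\ \forall x\in I,\ \forall p\in\Pi_n:\ q_p(x)\in\mathcal Q_n^\eps(x,p,h)\bigr\}\to1.
\]
\end{corollary}

The quantile band of \cite[Corollary 5]{FFMM} concerns one fixed order and depends on the unknown conditional density. The sets $\mathcal Q_n^\eps$ cover all orders in $\Pi_n$ at once and depend on the data only.

\section{\bf Examples}\label{S:examples}

Conditions (T) and (B) can be checked by differentiation.

\begin{proposition}\label{P:ex}
Assume {\rm(F)}. Suppose that each $F(t|\cdot)$ is of class $C^2$ on $J$ and that, wherever $v=v(F(t|x))>0$,
\begin{equation}\label{E:smooth}
|\partial_x^jF(t|x)|\le Cv\log^j(1/v),\qquad j=1,2.
\end{equation}
Let $\Pi_n=[n^{-2},1-n^{-2}]$. If $b_n\log n\to0$, then {\rm(T)} holds. If in addition {\rm(K.1)} and {\rm(H.2)} hold and $nb_n^5/\log n\to0$, then the local linear estimator satisfies {\rm(B)}.
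\end{proposition}

In particular, the bandwidth $n^{-1/5}$ is allowed. Here are two families of models.
\begin{enumerate}
\item[(M$_1$)] The Beta$(1,1+x^2)$ model simulated in \cite{FFMM} has $F=1-e^{-H}$ with $H=-(1+x^2)\log(1-t)$, $0<t<1$. Then $|\partial_x^jF|\le CH(1+H)^{j-1}e^{-H}$, which gives \eqref{E:smooth}.
\item[(M$_2$)] Let $Y=\mu(X)+\sigma(X)Z$, with $\mu$ and $\sigma>0$ of class $C^2$ and $Z$ independent of $X$. If $Z$ is Gaussian, Mills' ratio gives \eqref{E:smooth}. If $Z$ has a Student law, \eqref{E:smooth} holds without the logarithms. Then $\partial_x\theta(F)$ is bounded, and (T) holds with $\Pi_n=(0,1)$ for every $b_n\to0$.
\end{enumerate}

\section{\bf Proofs}\label{S:proofs}

Replacing $K(u)$ by $cK(cu)$ and $h$ by $ch$ preserves the weights and changes $\ell_n(h)$ by a constant. This is harmless by Lemma~\ref{L:B}(a) below, so we assume that the support of $K$ lies in $(-1,1)$. The letters $c,C$ denote positive constants, and subscripts show their dependence on auxiliary parameters. The integer $n$ is always large, and $0<\eps\le1/10$. For a triple $(x,t,h)$ we write
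\begin{gather*}
p=F(t|x),\qquad p_i(t)=F(t|X_i),\qquad \xi_i(t)=\1_{\{Y_i\le t\}},\qquad m=nhf_X(x),\\
\ell=\ell_n(h),\qquad B^\pm=B_n^\pm(x,p,h),\qquad R^\pm=\pm D_n(x,t,h)/B^\pm,\qquad L=\log n .
\end{gather*}
Uniformly in $h$, we have $\ell\to\infty$ and $\ell\le2L$. Let $\eta_n\to0$ be the supremum in (T) for $C=4$. Note that $|\theta(p')-\theta(p)|\le\eta$ implies $e^{-\eta}p\le p'\le e^\eta p$.

Changing $Y$ into $-Y$ exchanges $p$ with $1-p$ and exchanges the two signs. It also makes the inequalities in $\xi_i(t)$ strict, which affects none of our arguments. In the probabilistic estimates we therefore treat only levels $p\le1/2$.

\subsection{Proof of Theorem \ref{T:main} and Proposition \ref{P:det}}\leavevmode

\medskip\noindent{\bf Step 1: weighted Bernoulli sums.}
In \eqref{E:B}, we call $\sum w_i(q_i-p_i)$ the \emph{gain} of $q$ and $\sum\kl(q_i,p_i)$ its \emph{cost}. In this step the $\xi_i$ are independent Bernoulli variables with means $p_i$, and $w\neq0$.

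\begin{lemma}\label{L:B}\leavevmode
\begin{enumerate}
\item[(a)] $B$ is positively homogeneous in $w$ and $1$-Lipschitz for $\|\cdot\|_1$. For fixed signs it is nondecreasing in each $|w_i|$. For $a\ge1$, $B(w;\mathbf p,\ell)\le B(w;\mathbf p,a\ell)\le aB(w;\mathbf p,\ell)$.
\item[(b)] If $|\theta(p_i')-\theta(p_i)|\le\eta$ for all $i$, then $B(w;\mathbf p',\ell)\le e^\eta B(w;\mathbf p,\ell)$.
\item[(c)] $\Prob\{\sum w_i(\xi_i-p_i)>B(w;\mathbf p,\ell)\}\le e^{-\ell}$.
\item[(d)] With $\sigma^2=\sum v(p_i)w_i^2$, we have $B(w;\mathbf p,\ell)\ge\min(\sigma\sqrt\ell,\sigma^2/\|w\|_\infty)$. In particular, $B(w;p,\ell)\ge v(p)\|w\|_2$ for $\ell\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is read from \eqref{E:B}, and (c) is Chernoff's bound. We have $\varphi_p(0)=\varphi_p'(0)=0$ and $\varphi_p''(z)=v\circ\theta^{-1}(\theta(p)+z)$. Since $\log(v\circ\theta^{-1})$ is $1$-Lipschitz,
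\begin{equation}\label{E:phi}
\varphi_{p'}\le e^{|\theta(p')-\theta(p)|}\varphi_p,\qquad e^{-|z|}-1+|z|\le\frac{\varphi_p(z)}{v(p)}\le e^{|z|}-1-|z|.
\end{equation}
This gives (b). For (d), take $q_i=p_i+\tau v(p_i)w_i$ with $\tau=\min(\sqrt\ell/\sigma,1/\|w\|_\infty)$, and use $\kl(q,p)\le(q-p)^2/v(p)$.
\end{proof}

The next lemma is a converse to (c) that needs no regularity of the weights. We use the classical change of measure, after freezing the variables that carry a large weight.

\begin{lemma}\label{L:conv}
For every $\eps$ there is $\delta>0$ with the following property. Let $\ell\ge\delta^{-2}$, let all $p_i\le2/3$, and put $B=B(w;\mathbf p,\ell)$. Suppose that $\log(1/p_i)\le\delta^2\ell$ whenever $w_i>\delta B$. Then
\[
\Prob\Bigl\{\sum w_i(\xi_i-p_i)\ge(1-\eps)B\Bigr\}\ge e^{-(1+\eps)\ell}.
\]
\end{lemma}

\begin{proof}
Normalize $B=1$ and let $\delta\le1/6$. Split the indices into $G_+=\{w_i>\delta\}$, $G_-=\{w_i<-\delta\}$ and the rest $G_0$.

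For $i\in G_+$, the choice $q_i=1$ gains more than $\delta/3$ and costs at most $\delta^2\ell$. Making it for $\lfloor3/\delta\rfloor+1$ indices would gain more than $1$ at a cost below $\ell$. Hence $|G_+|\le3/\delta$.

For $i\in G_-$, the choice $q_i=0$ gains more than $\delta p_i$ and costs at most $3p_i$. If $\sum_{G_-}p_i>1/\delta$, some subset has its sum in $(1/\delta,2/\delta]$. It would gain more than $1$ at a cost at most $6/\delta\le\ell$. Hence $\sum_{G_-}p_i\le1/\delta$.

Let $q$ be a maximizer in \eqref{E:B}. All the terms $w_i(q_i-p_i)$ are nonnegative. Change $q_i$ to $1$ on $G_+$ and to $0$ on $G_-$. The gain is now at least $1$, and the cost is at most $\ell+3\delta\ell+3/\delta\le(1+6\delta)\ell$. Let $Q$ be the product Bernoulli law with these means.

Put $\sigma_0^2=\sum_{G_0}v(p_i)w_i^2$. Lemma~\ref{L:B}(a,d) gives $\min(\sigma_0\sqrt\ell,\sigma_0^2/\delta)\le1$, so $\sigma_0^2\le\delta$. Therefore
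\[
\operatorname{Var}_Q\sum w_i\xi_i\le\sigma_0^2+\sum_{G_0}w_i^2|q_i-p_i|\le2\delta .
\]
By Chebyshev's inequality, the event $A$ of the lemma has $Q(A)\ge1-2\delta/\eps^2$. The cost is the Kullback--Leibler divergence of $Q$ from the law of $(\xi_i)$. The data processing inequality thus gives $Q(A)\log(1/\Prob(A))\le(1+6\delta)\ell+\log2$. Take $\delta$ small.
\end{proof}

\medskip\noindent{\bf Step 2: the design, and Proposition \ref{P:det}.}
Under (H.2), we call every $h\in[a_n,b_n]$ \emph{dense}. Otherwise we call $h\in[a_n,b_n]$ dense if $h\ge L^2/n$, and \emph{sparse} if not. Uniformly, $m/L\to\infty$ for dense $h$, and $\ell\sim L$ for sparse $h$. The following two properties hold with probability tending to $1$.
\begin{enumerate}
\item[(D.1)] For all intervals $A\subset J$, $\ |\#\{i:X_i\in A\}-n\int_Af_X|\le C(\sqrt{n|A|L}+L)$.
\item[(D.2)] The sparse range is a union of $O(L)$ intervals $H$ with the following property. There are $\lceil n/L^3\rceil$ points $x\in I$ such that, for all $h\in H$, their windows $(x-h,x+h)$ are disjoint and $w(x,h)\ne0$.
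\end{enumerate}
For (D.1), apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints on a grid of mesh $1/n$, and use monotonicity in $A$.

For (D.2), choose a nondegenerate interval $U$ on which $K\ge c$. Take $H\subset[h',(1+c)h']$ with $h'$ sparse and $c$ so small that $\bigcap_{h\in H}hU$ contains an interval $U'$ of length $ch'$. Place points $x\in I$ at spacing $4h'$. There are at least $cn/L^2$ of them. By (H.1), each interval $x-U'$ contains at least two design points with probability bounded below. In that case $w(x,h)\ne0$ on $H$, almost surely. Changing one $X_i$ changes the number of such $x$ by at most $1$. By the bounded differences inequality, this number exceeds half its mean outside probability $\exp(-cn/L^4)$.

From now on we condition on a design satisfying (D.1-2). All $o(1)$ terms are uniform in such designs and in $(x,t,h)$.

Let $h$ be dense. Each $K_j$ is a uniform limit of right-continuous step functions, so (D.1) gives $S_j/m\to\int K_j$. Hence
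\begin{equation}\label{E:weights}
mw_i=K(u_i)(1+e_0+e_1u_i),\qquad e_j=e_j(x,h)=o(1).
\end{equation}
In particular, the weights are nonnegative, sum to $1$, and at most $3m$ of them are nonzero.

Fix a sign. For a finite measure $\nu$ and a bounded function $g\ge0$ on $[-1,1)$, put
\[
N_\nu(g)=\inf_{\lambda>0}\frac1\lambda\Bigl(\ell+\int\varphi_p(\pm\lambda g)\,d\nu\Bigr).
\]
This functional is monotone and homogeneous in $g$. It is subadditive, by convexity with $1/\lambda=1/\lambda_1+1/\lambda_2$. Multiplying the integral by $a\ge1$ multiplies it by at most $a$.

Let $\nu_1$ be the counting measure of the $u_i$, and let $\nu_0$ be $m$ times Lebesgue measure. Then $mB^\pm\sim N_{\nu_1}(K)$ by \eqref{E:weights}, and $N_{\nu_0}(K)=m\beta_\pm(p,\ell/m)$. Choose a right-continuous step function $g\ge0$ with $\|K-g\|_\infty\le\delta$. By (D.1), $N_{\nu_1}(g)\sim N_{\nu_0}(g)$ and $N_{\nu_1}(1)\sim N_{\nu_0}(1)$, uniformly in $p$. Moreover,
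\[
|N_\nu(K)-N_\nu(g)|\le\delta N_\nu(1),\qquad N_{\nu_0}(1)\le CN_{\nu_0}(\1_U)\le CN_{\nu_0}(K).
\]
As $\delta$ is arbitrary, we obtain, uniformly over dense $h$ and all $p$,
\begin{equation}\label{E:det}
B^\pm=(1+o(1))\beta_\pm(p,\ell/m).
\end{equation}

Now let $G_k\ge0$ be convex functions on $[0,\infty)$ that vanish at $0$ and converge pointwise to a finite $G$. Let $y_k\to y>0$. Then $\inf_\lambda(y_k+G_k(\lambda))/\lambda\to\inf_\lambda(y+G(\lambda))/\lambda$. Indeed, small $\lambda$ are irrelevant and the convergence is locally uniform. For $\lambda\ge\lambda_0$, the value is at least $G_k(\lambda_0)/\lambda_0$, which is within $y_k/\lambda_0$ of the value at $\lambda_0$.

Since $\varphi_p(z)/p\to e^z-1-z$ as $p\to0$, this proves the last claim of Proposition~\ref{P:det}. After the substitution of $\lambda\sqrt y$ for $\lambda$, it also proves $\psi_\pm(y)\sim\|K\|_2\sqrt{2y}$ as $y\to0$. The same substitution shows that $\psi_+(y)/\sqrt y$ is nondecreasing and $\psi_-(y)/\sqrt y$ is nonincreasing. With $v=v(p)$, \eqref{E:phi} then gives
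\begin{equation}\label{E:beta}
\psi_-(1)\min(v,\sqrt{vs})\le v\psi_-(s/v)\le\beta_\pm(p,s)\le v\psi_+(s/v).
\end{equation}
This completes the proof of Proposition~\ref{P:det}.

\medskip\noindent{\bf Step 3: discretization and oscillations for dense bandwidths.}
For a rectangle $E\subset J\times\R$, let $\mu(E)=\sum_i\Prob\{(X_i,Y_i)\in E\}$, given the design. Let $M(E)$ be the supremum of $|\#\{i:(X_i,Y_i)\in E'\}-\mu(E')|$ over the rectangles $E'\subset E$.

\begin{lemma}\label{L:max}
For all $\kappa,\eps>0$ there is $\delta_0>0$ such that $V\ge\kappa\ell$ and $\mu(E)\le\delta_0V$ imply
\[
\Prob\{M(E)>\eps\sqrt{V\ell}\}\le8e^{-2\ell}.
\]
\end{lemma}

\begin{proof}
Give independent symmetric signs to the $N$ observations in $E$. Let $M'$ be the largest absolute sum of signs over a lower left quadrant. A rectangle is a signed combination of four quadrants, so symmetrization gives $\E e^{\lambda M(E)}\le\E e^{8\lambda M'}$.

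Given the observations, apply L\'evy's inequality twice: first to the $\ell^\infty(\R)$-valued partial sums in the order of the $X_i$, then to the real partial sums in the order of the $Y_i$. The tail of $M'$ is therefore at most four times that of the absolute sum of all $N$ signs. Hence
\[
\E e^{\lambda M(E)}\le8\,\E(\cosh8\lambda)^N\le8\exp\{\mu(E)(\cosh8\lambda-1)\}.
\]
Take $\lambda=3\eps^{-1}\sqrt{\ell/V}\le3/(\eps\sqrt\kappa)$. The last exponent is at most $C_{\kappa,\eps}\delta_0\ell\le\ell$ for small $\delta_0$, and Markov's inequality concludes.
\end{proof}

Fix $0<\delta\le1/10$ and put $h_{(j)}=b_n(1+\delta)^{-j}$, $j\ge0$. For each $j$, cut $I$ into at most $C_\delta/h_{(j)}$ intervals of length at most $\delta h_{(j)}$. Cut $\theta(\Pi_n)\cap[-3L,0]$ into at most $C_\delta\Lambda_n$ intervals of length at most $\delta$. A \emph{cell} is the set of triples with dense $h\in(h_{(j+1)},h_{(j)}]$, with $x$ in one interval of the first kind and $\theta(p)$ in one of the second kind.

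In each nonempty cell choose a triple $(x_0,t_0,h_0)$. Quantities evaluated there carry the index $0$. Summing a geometric series gives
\begin{equation}\label{E:sum}
\sum_{\rm cells}e^{-(1+\eps)\ell_0}\le C_\delta\sum_{j\ge0}(h_{(j)}/\Lambda_n)^\eps\le C_{\delta,\eps}\,b_n^\eps\to0.
\end{equation}
All windows of a cell lie in $W=[x_0-2h_0,x_0+2h_0]$, which contains at most $5m_0$ design points. Let $T$ be the smallest closed interval containing all the $t$ of the cell. By (T) and continuity,
\begin{equation}\label{E:cell}
|\theta(p_i(t))-\theta(p_0)|\le2\delta\qquad\text{for }X_i\in W,\ t\in T.
\end{equation}

\begin{lemma}\label{L:osc}
Let $0<\kappa\le1$. If $\delta$ is small enough in terms of $\kappa$ and $\eps$, the following holds with probability tending to $1$. At every triple of every cell with $m_0p_0\ge\kappa\ell_0$,
\[
R^\pm=(1+\eps_1)(R_0^\pm+\eps_2)\quad\text{for some }|\eps_1|,|\eps_2|\le\eps .
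\]
\end{lemma}

\begin{proof}
Put $Z(z,t)=\sum_i\1_{\{X_i\in W,\,X_i\le z\}}(\xi_i(t)-p_i(t))$. Since $K_j(u)=\int\1_{\{y\le u\}}\,dK_j(y)$, equation \eqref{E:weights} gives
\begin{equation}\label{E:parts}
mD_n(x,t,h)=(1+e_0)\int Z(x-hy,t)\,dK_0(y)+e_1\int Z(x-hy,t)\,dK_1(y).
\end{equation}
Let $V=m_0p_0$, and cut $W$ into $\lceil4/\delta\rceil$ equal intervals $A$. By (D.1) and \eqref{E:cell}, the rectangles $W\times T$ and $A\times(-\infty,t_0]$ all have $\mu\le C\delta V$. Fix $\eps'>0$ and take $\delta$ small. By Lemma~\ref{L:max} and \eqref{E:sum}, with probability tending to $1$ they all satisfy $M\le\eps'\sqrt{V\ell_0}$, in all the cells considered.

On this event $|Z|\le C_\delta\eps'\sqrt{V\ell_0}$ on $W\times T$. For $|y|\le1$, the points $x-hy$ and $x_0-h_0y$ are within $C\delta h_0$ of each other, so
\[
|Z(x-hy,t)-Z(x_0-h_0y,t_0)|\le C\eps'\sqrt{V\ell_0}.
\]
By \eqref{E:parts}, $mD_n$ varies over the cell by at most $(C\eps'+o(1))\sqrt{V\ell_0}$.

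On the other hand, \eqref{E:det} and \eqref{E:beta} give $m_0B_0^\pm\ge c\sqrt{\kappa V\ell_0}$. Over the cell, $\theta(p)$, $\log m$ and $\log\ell$ vary by $O(\delta)+o(1)$. By \eqref{E:phi} and \eqref{E:det}, so does $\log(mB^\pm)$. Choose $\eps'$ small, and then $\delta$.
\end{proof}

\medskip\noindent{\bf Step 4: upper bound for extreme levels and for dense bandwidths.}
In Steps 4 and 5 we prove, for any intervals $\Pi_n$, that $\sup R^\pm\le1+C\eps$ with probability tending to $1$.

\smallskip\emph{Levels with $\theta(p)<-3L$, for any $h$.}
The variables $U_i=F(Y_i|X_i)$, for $X_i\in J$, are independent and uniform. With probability tending to $1$ they all exceed $n^{-2}$. If $w_i\ne0$, then $p_i(t)\le2n^{-3}<U_i$, so $\xi_i(t)=0$. Thus $\pm D_n$ is the gain of $q=0$ in $B(\pm w;(p_i(t)),\ell)$, and its cost is $o(1)$. Lemma~\ref{L:B}(b) gives $R^\pm\le e^{\eta_n}$.

\smallskip\emph{Cells with $m_0p_0<\kappa\ell_0$.}
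Here $\kappa$ will be small in terms of $\eps$, independently of $\delta$. The choice $q=0$ costs at most $6mp\le\ell$, so $B^-\ge p$. Since $-D_n\le\sum w_ip_i(t)\le e^{\eta_n}p$, we get $R^-\le e^{\eta_n}$.

For the other sign, let $N$ be the number of observations in $W\times(-\infty,\max T]$. By \eqref{E:cell}, its mean is at most $\mu=10m_0p_0$. Define $r=\rho\mu$, with $\rho>e$, by
\[
r\log(\rho/e)=(1+\eps)\ell_0.
\]
Chernoff's bound gives $\Prob\{N>r\}\le(e\mu/r)^r=e^{-(1+\eps)\ell_0}$. By \eqref{E:sum} we may assume that $N\le r$ in all these cells. Then $mD_n\le(1+o(1))\|K\|_\infty r$.

Since $\rho\log(\rho/e)\ge1/(10\kappa)$, the number $\rho$ is as large as we wish. In particular $r\le\ell_0=o(m)$. By right-continuity, $K\ge(1-\eps)\|K\|_\infty$ on a nondegenerate interval. So there are $N_1\in[c_\eps m,3m]$ indices with $mw_i\ge(1-2\eps)\|K\|_\infty$. Put $q_i=q=(1-2\eps)r/N_1\in(p,1)$ on these indices, and $q_i=p$ elsewhere. For $\rho$ large, the cost is at most
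\[
N_1q\log(q/p)\le(1-2\eps)r\log(C_\eps\rho)\le\ell .
\]
As $N_1p\le\mu\le\eps r$, the gain shows that $mB^+\ge(1-5\eps)\|K\|_\infty r$. Hence $R^+\le1+C\eps$.

\smallskip\emph{Cells with $m_0p_0\ge\kappa\ell_0$.}
With $\kappa$ now fixed, take $\delta$ as in Lemma~\ref{L:osc}. By Lemma~\ref{L:B}(a--c),
\[
\Prob\{R_0^\pm>(1+\eps)e^{\eta_n}\}\le e^{-(1+\eps)\ell_0}.
\]
The bound follows from \eqref{E:sum} and Lemma~\ref{L:osc}.

\medskip\noindent{\bf Step 5: upper bound for sparse bandwidths.}
Here (K.2) holds. Put $\delta_n=L^{-4}$ and $h^*=\min(b_n,L^2/n)$. Cut $I$ into at most $Cn$ intervals of length at most $h^*$, and fix one of them. Let $G$ be the set of indices such that $X_i$ is within $h^*$ of it. By (D.1), $|G|\le L^3$. Consider the triples with $x$ in this interval, $h$ sparse, $w\ne0$, $p\in\Pi_n$ and $-3L\le\theta(p)\le0$.

Fix a sign and let $g=\pm w/\|w\|_2$. Define $\tilde g_i=0$ if $|g_i|<n^{-5}$. Otherwise, let $\tilde g_i$ be the smallest number of the form $\pm e^{k\delta_n}$, $k\in\mathbb Z$, that is at least $g_i$.

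\begin{lemma}\label{L:count}
The vector $\tilde g$ takes at most $L^C$ values. For fixed $x$, the sparse range splits into at most $L^C$ intervals, possibly degenerate, on each of which either $w=0$ or $\tilde g$ is constant.
\end{lemma}

\begin{proof}
The $u_i$ are linear in $(x/h,1/h)$. Their positions relative to the breakpoints of $K$ are determined by the signs of $O(L^3)$ affine functions. Given these positions, the numerators $\omega_i$ of the weights and their common denominator are polynomials of bounded degree in $(x/h,1/h)$. The vector $\tilde g$ is determined by the signs of these polynomials and of $\omega_i^2-a^2\sum_j\omega_j^2$, where $a$ runs over $O(L^5)$ thresholds.

A family of $k$ real polynomials of bounded degree in two variables realizes $O(k^2)$ sign vectors in $\{-,0,+\}^k$ \cite{PR}. This gives the first claim. For the second, each polynomial in $1/h$ either vanishes identically or has a bounded number of zeros.
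\end{proof}

The vector $(\lfloor\theta(p_i(t))/\delta_n\rfloor)_{i\in G}$ is nondecreasing in $t$, and its entries are $O(L^5)$ by (T). So it takes $O(L^8)$ values. Group the triples according to this vector and to $\tilde g$. Over the whole of $I$, this makes at most $nL^C$ groups.

In one group, let $t^-$ and $t^+$ be the infimum and the supremum of $t$. Put $\xi_i^*=\xi_i(t^+)$ if $\tilde g_i>0$, and $\xi_i^*=\xi_i(t^-)$ otherwise. The means $p_i^*$ of these variables satisfy $|\theta(p_i^*)-\theta(p_i(t))|\le\delta_n$ throughout the group. By Lemma~\ref{L:B}(c), outside probability $L^Cn^{-\eps}$, every group satisfies
\[
\sum\tilde g_i(\xi_i^*-p_i^*)\le B(\tilde g;\mathbf p^*,(1+\eps)L).
\]
By Lemma~\ref{L:B}(a,b), the right side is at most $(1+\eps+o(1))B(g;p,\ell)$ for each triple of the group.

If $\tilde g_i\ne0$, then $g_i\xi_i(t)\le\tilde g_i\xi_i^*$ and $|\tilde g_ip_i^*-g_ip_i(t)|\le C\delta_np$. Therefore
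\[
\sum g_i(\xi_i(t)-p_i(t))\le(1+\eps+o(1))B(g;p,\ell)+CL^3(\delta_np+n^{-5}).
\]
Since $p\ge n^{-3}/2$, the last term is $o(p)$. Lemma~\ref{L:B}(d) gives $B(g;p,\ell)\ge p/2$. Hence $R^\pm\le1+2\eps$, and the upper bound is complete.

\medskip\noindent{\bf Step 6: lower bound.}
We start with one window. Let $\eps_n\to0$, and suppose that $w\ne0$, $p\le1/2$ and $nhp\ge e^{-\eps_n\ell}$. Let $\zeta_i$ be independent Bernoulli variables whose means satisfy $|\theta(\pi_i)-\theta(p)|\le\eps$. We claim that
\begin{equation}\label{E:one}
\Prob\Bigl\{\pm\sum w_i(\zeta_i-\pi_i)\ge(1-4\eps)B^\pm\Bigr\}\ge e^{-(1-\eps)\ell}.
\end{equation}
This follows from Lemma~\ref{L:B}(a,b) and from Lemma~\ref{L:conv}, applied to $\pm w$ and $(1-2\eps)\ell$. We only have to check the condition on large positive weights.

If $h$ is sparse, then $\log(1/\pi_i)\le1+\log(nh)+\eps_n\ell=o(\ell)$ for all $i$. If $h$ is dense and the sign is $-$, there is no positive weight. If $h$ is dense and the sign is $+$, it suffices to show that $mB^+\to\infty$, because $mw_i\le C$. Fix $r>0$, and put $q_i=p+r/N_1$ on $N_1\ge cm$ indices with $mw_i\ge c$. The cost is at most $r\{1+\log(1+r/(N_1p))\}=o(\ell)$. Hence $mB^+\ge cr$, and \eqref{E:one} is proved.

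\smallskip\emph{Part {\rm(ii)}.}
Take $t=q_{p_n}(x)$. There are at least $e^{(1-\eps/2)\ell}$ disjoint windows with $w\ne0$; for sparse $h$ this is (D.2). Their errors are independent. By \eqref{E:one}, the probability that all of them have $R^\pm<1-4\eps$ is at most $\exp(-e^{\eps\ell/2})\to0$.

\smallskip\emph{Part {\rm(i)}, sparse bandwidths.}
Fix $H$ and its points $x$ as in (D.2), and take $t=q_{1/2}(x)$. By Lemma~\ref{L:count}, $H$ splits into at most $nL^C$ intervals on which the vectors $\tilde g$ of all these points are constant. Choose one bandwidth in each interval. By \eqref{E:one} and independence, outside probability $nL^C\exp(-n^{\eps/2})$, each chosen bandwidth has a point $x$ with $R^\pm\ge1-4\eps$.

On such an interval, $g$ varies by at most $CL^3(\delta_n+n^{-5})=o(1)$ in $\|\cdot\|_1$, and $\ell$ varies by a factor $1+o(1)$. Both $\sum g_i(\xi_i(t)-p_i(t))$ and $B(g;1/2,\ell)\ge1/4$ are $1$-Lipschitz in $g$. So $R^\pm\ge1-5\eps$ on the whole interval. A union bound over the $O(L)$ intervals $H$ finishes this case.

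\smallskip\emph{Part {\rm(i)}, dense bandwidths.}
Fix a dense $h=h_{(j)}$, and choose points $x$ with disjoint windows, in number between $c/h$ and $C/h$. We show that, outside probability $C_\eps e^{-\ell}$, one of them has $R^\pm\ge1-C\eps$ at a level $p\in\Pi_n\cap[n^{-1/2},1/2]$ with $mp\ge2\ell$. These probabilities sum to $o(1)$ over $j$. Lemma~\ref{L:osc}, with $\kappa=1$, then extends the bound to all dense $h\in(h_{(j+1)},h_{(j)}]$.

If $\log\Lambda_n\le\eps\ell/2$, take $t=q_{1/2}(x)$. Since $1/h\ge e^{(1-\eps/2)\ell}$, inequality \eqref{E:one} bounds the probability of failure by $\exp(-ce^{\eps\ell/2})$.

Suppose now that $\log\Lambda_n>\eps\ell/2$. Then $\Lambda_n$ is large and $h\ge e^{-\ell}\ge(2L)^{-2/\eps}$. As in the proof of the law of the iterated logarithm, we use geometrically spaced levels. Put $\tau=\eps^2$, and let $k_n$ be the largest integer with $\tau^{k_n+1}\ge\max(\alpha_n,n^{-1/2})$. Then $c_\eps\Lambda_n\le k_n\le C_\eps\Lambda_n$, and $m\tau^k\ge n^{1/3}$ for $k\le k_n$.

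In the window of $x$, let $t_k=q_{\tau^k}(x)$ for $1\le k\le k_n+1$. Without changing their joint law, we may write the indicators as $\xi_i(t_k)=\max_{k\le k'\le k_n+1}\zeta_{ik'}$. Here the $\zeta_{ik}$ are independent Bernoulli variables with means
\[
\pi_{ik}=\frac{p_i(t_k)-p_i(t_{k+1})}{1-p_i(t_{k+1})}\quad(k\le k_n),\qquad \pi_{i,k_n+1}=p_i(t_{k_n+1}).
\]
For $k\le k_n$, we have $\theta(\pi_{ik})=\theta(p_i(t_k))+\log(1-p_i(t_{k+1})/p_i(t_k))$. By (T), this is within $\eps$ of $\theta(\tau^k)$.

The sums $Z_{x,k}=\sum_iw_i(\zeta_{ik}-\pi_{ik})$, $k\le k_n$, are independent, and their number lies between $c_\eps e^\ell$ and $C_\eps e^\ell$. By \eqref{E:one}, outside probability $\exp(-c_\eps e^{\eps\ell})$, one of them satisfies
\[
\pm Z_{x,k}\ge(1-4\eps)B_n^\pm(x,\tau^k,h).
\]
For fixed $(x,k)$, the differences $\xi_i(t_k)-\zeta_{ik}$ are independent indicators with means at most $2\tau^{k+1}$. By Bernstein's inequality, \eqref{E:det} and \eqref{E:beta}, outside probability $2e^{-2\ell}$,
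\[
m|D_n(x,t_k,h)-Z_{x,k}|\le C\bigl(\eps\sqrt{m\tau^k\ell}+\ell\bigr)\le C\eps\,mB_n^\pm(x,\tau^k,h).
\]
A union bound over $(x,k)$ gives the required estimate. Since $\eps$ is arbitrary, Theorem~\ref{T:main} is proved.\hfill$\square$

\subsection{Proof of Corollary \ref{C:old}}

We first prove the statement with $D_n$ in place of $\widehat F_n-\widehat\E\widehat F_n$. Take $\Pi_n=[\alpha,1-\alpha]$ with $\alpha$ fixed and small. Then (T) holds and $\ell\sim\log(1/h)$. By Proposition~\ref{P:det}, $B^\pm\sim\|K\|_2\sqrt{2v(p)\ell/m}$ uniformly on these levels. There, Theorem~\ref{T:main} gives the upper bound $\sigma_{\mathcal T}$.

For levels below $\alpha$, use the partition in $(x,h)$ of Step 3 and put $t_0=q_{2\alpha}(x_0)$. By \eqref{E:polya}, $F(t|x)<\alpha$ implies $t\le t_0$, and the rectangle $E=W\times(-\infty,t_0]$ has $\mu(E)\le15\alpha m_0$. By \eqref{E:parts}, $|mD_n|\le CM(E)$. For small $\alpha$, Lemma~\ref{L:max} with $V=m_0$ and \eqref{E:sum} bound this by $C\eps\sqrt{m\ell}$ everywhere, with probability tending to $1$.

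For the lower bound we may assume $\sigma_{\mathcal T}>0$. Choose $t^*\in\mathcal T$ and a subinterval of $I$ on which $v(F(t^*|x))/f_X(x)$ is close to its supremum over $I\times\mathcal T$. The case $\log\Lambda_n\le\eps\ell/2$ of Step 6 applies on this subinterval, with $t^*$ in place of $q_{1/2}(x)$. It gives the lower bound uniformly in $h$.

It remains to compare the two centerings. Put
\[
s_j=S_j/m,\qquad r_j=m^{-1}\sum_iK_j(u_i)\bigl(F(t|X_i)-F(t|x)\bigr),
\]
and take expectations over the design. Then $\overline F_n-F=\Phi(s,r)$ and $\widehat\E\widehat F_n-F=\Phi(\E s,\E r)$, where $\Phi$ is $(s_2r_0-s_1r_1)/(s_0s_2-s_1^2)$ or $r_0/s_0$.

We use Talagrand's inequality \cite{Talagrand}, combined with the moment bound of \cite[Proposition 2.1]{GG}, in the following form. Let a pointwise measurable class $\mathcal G$ be bounded by $b$ and have variances at most $\sigma^2\le b^2$. Suppose that its $L^2(Q)$ covering numbers at radius $\delta b$ are at most $(A/\delta)^d$, for all probabilities $Q$ and all $0<\delta<1$. Then for $y\ge\log(2b/\sigma)$, outside probability $e^{-y}$,
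\[
\sup_{g\in\mathcal G}\Bigl|\sum_i\bigl(g(X_i)-\E g(X)\bigr)\Bigr|\le C_{A,d}\bigl(\sigma\sqrt{ny}+by\bigr).
\]
The functions summed in $ms_j$ and $mr_j$ form such classes. Indeed, $K_j$ has bounded variation, the family $F(t|\cdot)$ is totally ordered, and the covering property is stable under bounded sums and products \cite{NP}. Right-continuity gives measurability.

Apply the inequality on dyadic ranges $h\in[h',2h']$ with $y=\log(1/h')$. The exceptional probabilities sum to $O(b_n)$. We may take $\sigma^2=Ch'$ for $s_j$ and, by \eqref{E:polya}, $\sigma^2=\eps^2h'$ for $r_j$. Uniformly, therefore, $s-\E s=O_\Prob(\sqrt{\ell/m})$ and $r-\E r=o_\Prob(\sqrt{\ell/m})$, while $\E r=o(1)$. The map $\Phi$ is linear in $r$, with coefficients that are smooth near $\lim\E s=(1,0,\int K_2)$. Hence $\overline F_n-\widehat\E\widehat F_n=o_\Prob(\sqrt{\ell/m})$ uniformly.\hfill$\square$

\subsection{Proof of Corollary \ref{C:stud}}

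By (H.3), $\ell\sim\log(1/h_n)$. Put $s=\ell/m$, $v=v(p)$ and $y=s/v$. The statistic is $(1+o(1))\sup|D_n|/\sqrt{2vs}$. If $c=\infty$, then $y\to0$ uniformly, and we apply Theorem~\ref{T:main}(i) and Proposition~\ref{P:det}.

Let $0<c<\infty$. Then $\alpha_n\to0$ and $y\le(1+o(1))/c$. The function $\psi_+(y)/\sqrt{2y}$ is nondecreasing, and it is continuous because $\psi_+$ is concave. So Theorem~\ref{T:main}(i), \eqref{E:det} and \eqref{E:beta} give the upper bound. For the lower bound, apply Theorem~\ref{T:main}(ii) and Proposition~\ref{P:det} with $p_n=\alpha_n$, on a small interval containing a minimizer of $f_X$.

If $c=0$, then for every $c'>0$ the set $\Pi_n$ eventually contains the levels corresponding to $c'$. Finally,
\[
\frac{\psi_+(y)}{\sqrt y}\ge\inf_{\lambda>0}\Bigl(\frac1\lambda+\frac\lambda2\|K\|_2^2+\frac{\lambda^2\sqrt y}6\int K^3\Bigr).
\]
The right side exceeds $\sqrt2\|K\|_2$ and tends to infinity with $y$. This proves the remaining claims.\hfill$\square$

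\subsection{Proof of Corollary \ref{C:weight}}

Keep the notation $s,v,y$, and put $d_n=n^{1-2\gamma}h_n\ell$. Suppose that $d_n\to\infty$, and fix $v_*>0$ small and $A$ large. On the levels with $v\ge v_*$, Theorem~\ref{T:main} and Proposition~\ref{P:det} give the limit $4^\gamma\sigma_\R$. It is attained at $p=1/2$, near a minimizer of $f_X$.

On the other levels, by \eqref{E:beta}, the normalized error is at most $Cv^{1/2-\gamma}\psi_+(y)/\sqrt y$ with probability tending to $1$. We distinguish three ranges.
\begin{itemize}
\item For $s/e\le v\le v_*$, this bound is at most $Cv_*^{1/2-\gamma}$.
\item For $1/(An)\le v\le s/e$, the choice $\lambda=\log y/\|K\|_\infty$ gives $\psi_+(y)\le Cy/\log y$. The bound becomes $Cs^{1/2-\gamma}y^\gamma/\log y$, which is largest at an endpoint of $[e,Ans]$. As $\log(Ans)\ge\ell/2$, it is at most $Cs^{1/2-\gamma}+C_Ad_n^{-1/2}\to0$.
\item For $v<1/(An)$ and $p\le1/2$, all indicators in the window vanish unless some $U_i\le4/(An)$. That event has probability at most $4/A$. Outside it, $|D_n|\le4v$, and the normalized error is $O(n^{\gamma-1/2})$.
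\end{itemize}
Letting $v_*\to0$ and $A\to\infty$ proves sufficiency.

Conversely, let $d_n$ be bounded along a subsequence. With probability at least $c_\eps$, some $X_i$ in the middle third of $I$ has $U_i\in[\eps/n,2\eps/n]$. Take $t=Y_i$ and $x=X_i+h_nu$, where $u$ is fixed and $K(u)>0$. By (T), $F(t|x)\in[\eps/(2n),3\eps/n]\subset\Pi_n$. By \eqref{E:weights}, $D_n\ge c/(nh_n)-C/n$. The statistic is therefore at least $c\eps^{-\gamma}d_n^{-1/2}$. For small $\eps$ this exceeds $4^\gamma\sigma_\R+1$ along the subsequence.\hfill$\square$

\subsection{Proof of Corollaries \ref{C:bands} and \ref{C:quant}}

By (B), we may replace $D_n$ by $\widehat F_n-F$ in \eqref{E:main}, at the triples with $w\ne0$. This gives Corollary~\ref{C:bands}. Since $F(q_p(x)|x)=p$, its first limit, taken at $t=q_p(x)$, gives Corollary~\ref{C:quant}.\hfill$\square$

\subsection{Proof of Proposition \ref{P:ex}}

By \eqref{E:smooth}, $|\partial_x\theta(F)|\le C(1+|\theta(F)|)$. On $\mathcal A_n$ we have $|\theta(F)|\le2L$. Gronwall's lemma shows that the supremum in (T) is $O(b_nL)$.

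The local linear weights satisfy $\sum w_i=1$ and $\sum w_i(X_i-x)=0$, and they are nonnegative by \eqref{E:weights}. Taylor's formula, \eqref{E:smooth} and (T) give $|\overline F_n-F|\le Ch^2v\log^2(1/v)$. By \eqref{E:det} and \eqref{E:beta}, the ratio in (B) is at most
\[
Ch^2L^2+C\sqrt{nh^5/\ell}\ \sqrt v\log^2(1/v).
\]
This tends to $0$ uniformly, because $\sqrt v\log^2(1/v)$ is bounded and $\ell\ge\log(1/b_n)\ge cL$.\hfill$\square$

\end{document}
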